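\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\ind}{\operatorname{I}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\vp}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A one-sided Berry--Esseen bound of exact order,\\
with a transition at two standard deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
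Consider sums of independent random variables with nonpositive means, whose
second moments add up to at most $1$ and whose positive parts have third moments
adding up to at most $\be\le1$. For every $x\ge0$, the largest possible excess of
the right tail at $x$ over the standard normal tail is found up to absolute
constant factors. As $\be\to0$, it is of order $\be$ for fixed $x>2$ and of order
$\be^{2/3}$ for $x=2$, and it does not tend to $0$ for $0\le x<2$. For
standardized i.i.d.\ summands $\xi_i$, the upper half of Nagaev's nonuniform
Berry--Esseen inequality holds with $1+\E(\xi_1)_+^3$ in place of $\E|\xi_1|^3$
for all $x\ge2$, and the threshold $2$ cannot be lowered.
\end{abstract}

\section{Introduction, summary, and discussion}

Throughout, $S:=X_1+\dots+X_n$ is a sum of independent real random variables
(r.v.'s) subject to the conditions
\begin{equation}\label{eq:conds}
\E X_i\le0\ \text{ for all }i,\qquad \sum\E X_i^2\le1,\qquad \sum\E(X_i)_+^3\le\be,
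\end{equation}
where $\be\in(0,\infty)$, $u_+:=\max(u,0)$, and $u_-:=(-u)_+$. Let $Z$ be a
standard normal r.v., with density $\vp$ and tail $\bP(x):=\P(Z\ge x)$. The letter
$C$ stands for positive absolute constants, not necessarily the same at each
occurrence.

With Berry--Esseen bounds as the intended application, Pinelis \cite{pin-p3}
derived from \eqref{eq:conds} the exact inequality
\begin{equation}\label{eq:pin}
\E(S-x)_+^3\le\E(Z-x)_+^3+\be\qquad\text{for all real }x.
\end{equation}
Here the normal term comes with the factor $1$, and the remainder involves only
the positive parts of the summands. We ask whether the Berry--Esseen bound itself
has a version with these two features. That is, we ask about the size of
\[
\Delta(x,\be):=\sup\P(S\ge x)-\bP(x),
\]
where the supremum is over all $n$ and all independent $X_1,\dots,X_n$ satisfying
\eqref{eq:conds}. The answer is as follows.

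\begin{theorem}\label{th:main}
For all $x\ge0$ and $\be\in(0,1]$,
\begin{equation}\label{eq:main}
\frac{\mathcal E(x,\be)}C\le\Delta(x,\be)\le C\,\mathcal E(x,\be),
\quad\text{where}\quad
\mathcal E(x,\be):=(2-x)_+^2+\frac{\be}{(1+x)^2\,\big(|x-2|+\be^{1/3}\big)}.
\end{equation}
Also, for all $x>2$ and all $\be>0$, conditions \eqref{eq:conds} imply
\begin{equation}\label{eq:x>2}
\P(S\ge x)\le\bP(x)+\frac{C\be}{x^2(x-2)}.
\end{equation}
\end{theorem}

So, beyond two standard deviations the right tail obeys a nonuniform
Berry--Esseen upper bound, although the negative parts of the summands need be
neither small nor in possession of any moment of order greater than $2$. At $x=2$
the rate $\be$ deteriorates to $\be^{2/3}$. For $0\le x<2$ the excess stays
bounded away from $0$ as $\be\to0$. The passage between these regimes takes place
in a window of width of order $\be^{1/3}$.

The singularity of \eqref{eq:x>2} at $x=2$ disappears if the remainder may also
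depend on the individual second moments.

\begin{theorem}\label{th:iid}
Under conditions \eqref{eq:conds}, for all $x\ge2$,
\begin{equation}\label{eq:sigma}
\P(S\ge x)\le\bP(x)+\frac C{x^3}\Big(\be+\sum(\E X_i^2)^{3/2}\Big).
\end{equation}
In particular, if $\xi,\xi_1,\dots,\xi_n$ are i.i.d.\ with $\E\xi=0$ and
$\E\xi^2=1$, then
\begin{equation}\label{eq:iid}
\P\big(\xi_1+\dots+\xi_n\ge x\sqrt n\,\big)-\bP(x)\le C\,\frac{1+\E\xi_+^3}{x^3\sqrt n}
\qquad\text{for all }x\ge2.
\end{equation}
The threshold $2$ is the best possible: for each $x\in[0,2)$ and each large enough
$n$, there is such a r.v.\ $\xi$, with $\xi\le1$, for which the left-hand side of
\eqref{eq:iid} is at least $(2-x)^2/C$.
\end{theorem}

The constants $C$ are not evaluated in this paper. No matching lower bound on
$\P(S\ge x)$ holds under \eqref{eq:conds}, even if $\E S=0$ and $\E S^2=1$, because
nearly all of the variance may come from rare large negative values. Third moments
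can be dispensed with altogether: applying \eqref{eq:x>2} and \eqref{eq:sigma} to
the r.v.'s $\min(X_i,x)$ and adding $\sum\P(X_i>x)$ shows that both bounds hold
with $\sum\E\min((X_i)_+,x)^3$ in place of $\be$.

Let us compare these results with earlier ones. For zero-mean summands with
$\sum\E X_i^2=1$, Nagaev \cite{nagaev} (in the i.i.d.\ case) and Bikelis
\cite{bikelis} proved that
\[
|\P(S\ge x)-\bP(x)|\le\frac{C}{1+|x|^3}\sum\E|X_i|^3;
\]
see \cite{pin-nonunif} for the subsequent history. This bound has the right normal
term, but it says nothing when the left tails of the summands are heavy. Bounds
that use only the variances and the positive parts go back to Fuk and Nagaev
\cite{fuk}, with exact exponential versions for summands bounded from above due to
Pinelis and Utev \cite{pin-utev}. In those bounds an exponential function takes
the place of $\bP(x)$. Comparison inequalities such as \eqref{eq:pin} and those in
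\cite{pin-hoeff} recover the order of the normal tail at the cost of a constant
factor. For instance, \eqref{eq:pin} gives
$\P(S\ge x)\le\inf_{t<x}(x-t)^{-3}\big(\E(Z-t)_+^3+\be\big)$, which already for
$\be=0$ is asymptotic to $\frac{2e^3}9\bP(x)$ as $x\to\infty$. Likewise, the normal
bound in \cite{pin-left} on the left tail of a sum of nonnegative r.v.'s carries
the factor $e^2/2$. We have not found in the literature a bound under
\eqref{eq:conds} of the form $\bP(x)$ plus a remainder that vanishes with $\be$.

A similar loss occurs in the bounds on $\E(S-x)_+^p$ for $p<3$ that are deduced
from \eqref{eq:pin} in \cite{pin-p3}: they do not approach the normal value as
$\be\to0$. For $x>2$, Theorem~\ref{th:main} removes this loss.

\begin{corollary}\label{cor}
Under conditions \eqref{eq:conds}, for all $p\in(0,3)$ and $x>2$,
\[
\E(S-x)_+^p\le\E(Z-x)_+^p+\frac{C}{3-p}\,\frac{x^{p-2}}{x-2}\,\be.
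\]
\end{corollary}

The law of $S$ may be far from normal however small $\be$ is, so the upper bounds
cannot come from showing that the two laws are close. Instead, we maximize the tail
probability minus a penalty, over the laws of the summands and over the threshold.
At a maximizer, the conditional tail probability given one summand is an explicit
piecewise cubic function of that summand. This replaces the concentration
inequality needed in the usual proofs of Berry--Esseen bounds. A maximizer with $x$
well above $2$ is then excluded by a Stein-type identity, and one with $x$ near $2$
by integrating along the family of exponentially tilted laws.

Several of these tools have precedents. First-variation conditions were used for
exact Rosenthal-type bounds in \cite{pin-exact,chen}. The covariance identity
\eqref{eq:cov} below is the one behind the zero-bias transformation \cite{gr}.
Formula \eqref{eq:T'} extends the classical representation of the binomial tail by
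an incomplete beta integral. In the lower bounds, the lattice term of the Edgeworth
expansion competes with the skewness term, as in Esseen's example \cite{esseen}.
The number $2$ arises from the factor $4-x^2$ in \eqref{eq:binom}.

\section{Proofs}

All constants implied by $O(\cdot)$ are absolute. The upper bounds rest on the
following proposition, whose proof is given last.

\begin{proposition}\label{prop}
There is an absolute constant $\de_0\in(0,1)$ such that, under conditions
\eqref{eq:conds}, for all $x>0$ and $\de\in(0,\de_0]$,
\begin{align}
\P(S\ge x)&\le\bP(x)+C(2+\de-x)_+^2+\frac{C\be}{\de\,x^3},\label{eq:A}\\
\P(S\ge x)&\le\bP(x)+C(2-x)_+^2+\frac C{x^3}\Big(\be+\sum(\E X_i^2)^{3/2}\Big).\label{eq:B}
\end{align}
\end{proposition}

For the lower bounds we use binomial laws.

\begin{lemma}\label{lem:binom}
Let $x\in[0,3]$, $r_0\in(0,\frac14]$, $h_0\in(0,\frac1{10}]$, and
$n:=\lceil 1/(r_0h_0^2)\rceil$. Then there exist $r\in[r_0,2r_0]$,
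$h\in[h_0/2,2h_0]$, and i.i.d.\ zero-mean r.v.'s $X_1,\dots,X_n$ such that
$X_i\le n^{-1/2}$, $\sum\E X_i^2=1$, $\sum\E(X_i)_+^3=r^2h$, and
\begin{equation}\label{eq:binom}
\P(S\ge x)=\bP(x)+\frac{h\vp(x)}6\big(4-x^2+2r(x^2-1)\big)+O(h^2).
\end{equation}
\end{lemma}

\begin{proof}
We have $nr_0\ge100$. As $r$ goes from $r_0$ to $2r_0$, the quantity
$j:=nr-x\sqrt{nr(1-r)}$ gains at least $nr_0-3\sqrt{2nr_0}>1$. Choose $r$ for which
$j$ is an integer, and let $h:=(nr(1-r))^{-1/2}$. Put $X_i:=h(r-B_i)$, where the
$B_i$'s are independent Bernoulli r.v.'s with mean $r$. All the claims except
\eqref{eq:binom} are immediate. By Uspensky's estimate \cite[Ch.~VII]{uspensky},
uniformly in $n$, $r$, and integers $j$ with $nr(1-r)\ge25$,
\[
\P\Big(\sum B_i\le j\Big)=\bP(-u)+\frac{h(1-2r)}6(1-u^2)\vp(u)+O(h^2),
\qquad u:=h(j+\tfrac12-nr).
\]
In our case the left-hand side is $\P(S\ge x)$ and $u=-x+h/2$, so that Taylor's
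formula gives \eqref{eq:binom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $d:=|x-2|+\be^{1/3}$.

\emph{Upper bounds.} For $x>2$, use \eqref{eq:A} with
$\de:=\min(x-2,\de_0)\ge\de_0(x-2)/x$ to get \eqref{eq:x>2}. The upper bound in
\eqref{eq:main} is trivial for $x\le1$. For $x\ge1$ and $\be\le1$, use \eqref{eq:A}
with $\de:=\min\big(\de_0,\max(|x-2|,\be^{1/3})\big)$. Since
$\de\ge\min(\de_0,d/2)$ and $d\le2x$, the last term in \eqref{eq:A} is
$O(\mathcal E(x,\be))$. If $|x-2|\ge\be^{1/3}$, then $(2+\de-x)_+\le2(2-x)_+$.
Otherwise $x\le3$ and $(2+\de-x)_+^2\le4\be^{2/3}\le8\be/d$. So, the middle term is
$O(\mathcal E(x,\be))$ as well.

\emph{Lower bound.} As $\be$ increases, $\Delta(x,\be)$ does not decrease and
$\mathcal E(x,\be)/\be$ does not increase. Hence we may assume that $\be\le\be_0$,
for a small absolute constant $\be_0\in(0,16^{-3}]$. Let $c_1>0$ be another small
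absolute constant. We use three examples.

(i) Let $0\le x<2$. In Lemma~\ref{lem:binom}, take $h_0:=c_1(2-x)$ and any
$r_0\le(2-x)/8$. Then $4-x^2+2r(x^2-1)\ge2-x$, whence
$\P(S\ge x)-\bP(x)\ge(2-x)^2/C$. For small $r_0$ we have $r^2h\le\be$. Thus
$\Delta(x,\be)\ge(2-x)^2/C$.

(ii) Let $d\le\frac18$. In Lemma~\ref{lem:binom}, take $r_0:=2d$ and
$h_0:=c_1\be/d^2\le c_1d$. Then $r^2h\le32c_1\be\le\be$. Moreover, $|4-x^2|\le5d$
and $2r(x^2-1)\ge10d$. So,
$\Delta(x,\be)\ge h\big(\frac56\vp(3)d-O(c_1d)\big)\ge\be/(Cd)$.

(iii) Let $x\ge2$. Put $r:=\be/x^3$ and $X_1:=x(B-r)$, where $B$ is Bernoulli with
mean $r$. Let $X_2,\dots,X_n$ be equally weighted independent random signs with
total variance $\si^2:=1-x^2r$. Since $\E(X_1)_+^3<\be$, conditions
\eqref{eq:conds} hold for large $n$. Letting $n\to\infty$, we get
\begin{align*}
\Delta(x,\be)&\ge(1-r)\bP\big(x(1+r)/\si\big)+r\bP(xr/\si)-\bP(x)\\
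&\ge r\big[\tfrac12-\bP(x)-(x+x^3/2)\vp(x)-O(\be)\big]
\ge r\,[0.15-O(\be)]\ge\be/(10x^3).
\end{align*}

If $d\le\frac18$, the lower bound in \eqref{eq:main} follows from (i) and (ii). If
$d>\frac18$, then $|x-2|>\frac1{16}$, and it follows from (i) for $x<2$ and from
(iii) for $x>2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iid}]
Inequalities \eqref{eq:sigma} and \eqref{eq:iid} are special cases of
\eqref{eq:B}. For the last assertion, use example (i) above with
$r_0:=1/(nh_0^2)$, and let $\xi_i:=X_i\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:x>2}, $\P(S\ge u)-\bP(u)\le C\be\frac x{x-2}u^{-3}$ for all $u\ge x$.
Multiply by $p(u-x)^{p-1}$ and integrate, using the formula
$\int_x^\infty p(u-x)^{p-1}u^{-3}\,du=\frac12\Gamma(p+1)\Gamma(3-p)\,x^{p-3}$.
\end{proof}

The proof of Proposition~\ref{prop} needs a few facts about truncated normal
moments. Let
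\[
R(x):=\frac{\bP(x)}{\vp(x)}=\int_0^\infty e^{-xt-t^2/2}\,dt.
\]
For $x>0$, let $\zeta$ and $\eta$ be r.v.'s with the respective densities
$e^{xt-t^2/2}/R(-x)$ and $e^{-xt-t^2/2}/R(x)$ on $(0,\infty)$. Put
$m_j:=\E\zeta^j$ and $n_j:=\E\eta^j$. Integration by parts gives, for $j\ge1$,
\begin{equation}\label{eq:rec}
m_1=\frac1{R(-x)}+x,\quad m_{j+1}=jm_{j-1}+xm_j;\qquad
n_1=\frac1{R(x)}-x,\quad n_{j+1}=jn_{j-1}-xn_j.
\end{equation}
For $\ka\in[0,2/x)$ and $H>0$, define
\begin{gather*}
s:=1+\ka,\qquad\theta:=\frac{x}{2-x\ka},\qquad\mu:=\frac{m_5}{5m_4},\qquad
\omega:=1+\mu s\ka,\qquad\nu:=\frac{\E e^{H\eta}-1-Hn_1}{H^2},\\
\al_+:=\frac{m_3}6-m_1,\qquad\al_-:=n_1-\frac{n_3}6,\qquad
\al:=\frac{(x+2)(m_1+n_1)}6,\qquad Q_-:=\nu+\frac{n_6}{72}-\frac{(\al_-)^2}2,\\
Q_+:=-\frac12+\frac\ka3-\frac{\ka^2}4-m_1-\frac{m_2}2+\frac{m_3}6(3+3\ka+\ka^2)
-\frac{m_4s^4}{24\omega}.
\end{gather*}
(In $\al_\pm$ and $Q_\pm$ the subscripts are only labels.) By \eqref{eq:rec},
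$m_3=(x^2+2)m_1+x$ and $n_3=(x^2+2)n_1-x$, whence
\begin{equation}\label{eq:alpha}
\al_+-\al_-=(x-2)\al.
\end{equation}

\begin{lemma}\label{lem:num}
There are absolute constants $\de_0\in(0,0.01]$ and $c_0>0$ such that, for
$H:=\frac12+\de_0$, $|x-2|\le\de_0$, and $0\le\ka\le H$,
\[
\al_->0,\quad Q_->0,\quad1<\al<2,\quad n_1\theta>\nu,\quad
m_1\theta>\frac{m_4s^3}{24\omega^2},\quad Q_+-Q_->c_0.
\]
\end{lemma}

\begin{proof}
By continuity and compactness, it suffices to check these strict inequalities, with
$0$ in place of $c_0$, for $x=2$, $H=\frac12$, and $\ka\in[0,\frac12]$. We have
$R(2)=0.421369\ldots$, $R(\frac32)=0.515815\ldots$, and
$\E e^{\eta/2}=R(\frac32)/R(2)$. With \eqref{eq:rec}, this gives
\begin{gather*}
m_1=2.0552\ldots,\quad m_2=5.1104\ldots,\quad m_3=14.3314\ldots,\quad
m_4=43.9944\ldots,\quad m_5=145.3148\ldots,\\
\mu=0.6606\ldots,\quad n_1=0.3732\ldots,\quad n_6=0.6247\ldots,\quad
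\nu=0.1501\ldots,\\
\al_-=\tfrac13,\quad\al=1.61\ldots,\quad Q_-=0.1032\ldots.
\end{gather*}
Since $\theta=1/(1-\ka)\ge1$, the first four inequalities follow.

Next, $\omega\ge\omega_0:=1+0.66\ka+0.66\ka^2$, $24m_1/m_4>1.12$, and
$s^3(1-\ka)\le1+2\ka$. The fifth inequality now follows from
\[
1.12\,\omega_0^2-(1+2\ka)\ge0.12-0.53\ka+1.96\ka^2>0.
\]
Finally,
\begin{align*}
\omega_0\,(Q_+-Q_-)&\ge\omega_0\,(1.95+7.49\ka+2.13\ka^2)-1.834(1+\ka)^4\\
&\ge0.116+1.44\ka-2.65\ka^2-0.99\ka^3-0.43\ka^4.
\end{align*}
The last polynomial is concave on $[0,\frac12]$ and exceeds $0.02$ at both
endpoints.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Take $\de_0$, $c_0$, and $H$ from Lemma~\ref{lem:num}. Multiplying the negative
part of $X_i$ by a suitable number in $[0,1]$ makes the mean zero. This keeps the
positive part, does not increase the second moment, and does not decrease $S$. So,
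it is enough to consider zero-mean summands.

We shall choose a small absolute constant $\ep\in(0,\de_0/32]$ and a large absolute
constant $K\ge\de_0^{-2}$. The constants implied by $O(\cdot)$ do not depend on
these choices. To treat \eqref{eq:A} and \eqref{eq:B} together, set
\[
\iota:=0,\ \ A:=K/\de\quad\text{for \eqref{eq:A}};\qquad\qquad
\iota:=1,\ \ A:=K,\ \ \de:=0\quad\text{for \eqref{eq:B}}.
\]
In both cases $A\ge K$.

\medskip\noindent\emph{Step 1: an extremal sum.} Let
\[
W(u):=\bP(u)+K(2+\de-u)_+^2,\qquad
\Pi(u):=\ep\log\big(1+Ae^{1/\ep}u/\ep\big),
\]
with $W(\infty):=0$ and $\Pi(\infty):=\infty$. For $u\ge0$,
\begin{equation}\label{eq:Pi}
\Pi(u)\le Ae^{1/\ep}u,\qquad u\Pi'(u)\le\min\big(\ep,\Pi(u)\big),\qquad
\Pi'(u)\ge A\ \text{ if }\ \Pi(u)\le1.
\end{equation}
Fix $n$. For $t>0$ and independent zero-mean r.v.'s $Y_1,\dots,Y_n$ with
$v:=\sum\E Y_i^2<\infty$, put
\[
\mathcal J:=\P\Big(\sum Y_i\ge t\Big)-W\Big(\frac t{\sqrt v}\Big)
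-\Pi\Big(t^{-3}\sum\big[\E(Y_i)_+^3+\iota\,(\E Y_i^2)^{3/2}\big]\Big).
\]
Since $W$ is decreasing, and by the first inequality in \eqref{eq:Pi}, it suffices
to prove that $\mathcal J\le0$ always. Suppose, to the contrary, that
$\sup\mathcal J>0$.

The functional $\mathcal J$ is invariant under a common rescaling of $t$ and the
$Y_i$'s, and $\mathcal J\le1-K\le0$ if $v>t^2$. So, the supremum may be taken over
$t=1$ and $v\le1$. The set of all $n$-tuples of zero-mean laws with $v\le1$ is
weakly compact. On this set the probability in $\mathcal J$ is upper
semicontinuous, and the two subtracted terms are continuous nondecreasing functions
of lower semicontinuous moments. Hence the supremum is attained, necessarily with
$v>0$ and with a finite argument of $\Pi$. Rescale a maximizer so that $v=1$.
\emph{For the rest of the proof, $X_1,\dots,X_n$ denote its summands, $S$ their
sum, and $x$ its threshold.}

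Put $S_i:=S-X_i$ and
\begin{gather*}
F:=\P(S\ge x),\qquad D:=F-\bP(x),\qquad\chi_i(u):=\P(S_i+u\ge x),\\
\si_i^2:=\E X_i^2,\qquad e_i:=\E(X_i)_+=\E(X_i)_-,\qquad
\be_i:=\E(X_i)_+^3,\qquad\ka_i:=\E(X_i)_-^3,\\
\be_*:=\sum\be_i,\qquad\ka:=\sum\ka_i,\qquad\ga:=\sum\si_i^2e_i,\\
w:=-W'(x),\qquad\la:=x^{-3}\,\Pi'\Big(x^{-3}\sum(\be_i+\iota\si_i^3)\Big),\qquad
\ell_i:=\la(\be_i+\iota\si_i^3),\qquad\ell:=\sum\ell_i.
\end{gather*}
Since $\mathcal J>0$, we get from \eqref{eq:Pi} that
\begin{equation}\label{eq:basic}
D>K(2+\de-x)_+^2+\ell,\qquad\ell\le\ep,\qquad\la\ge A/x^3,\qquad w\ge\vp(x).
\end{equation}
In particular, $x>2-\de_0$, because $K\de_0^2\ge1$.

Fix $i$ and a real $u$. For small $\tau\ge0$, mix the law of $X_i$ with the point
mass at $u$, with weights $1-\tau$ and $\tau$. Then subtract the new mean $\tau u$
from this summand and from the threshold. At $\tau=0$, the derivatives in $\tau$ of
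the tail probability, the threshold, $\si_i^2$, and $\be_i$ are, respectively,
\[
\chi_i(u)-F,\qquad-u,\qquad u^2-\si_i^2,\qquad u_+^3-\be_i-3u\E(X_i)_+^2.
\]
The derivative of $\mathcal J$ is nonpositive. This means that
\begin{equation}\label{eq:EL}
\chi_i(u)\le P_i(u):=F+p_iu+q_i(u^2-\si_i^2)+\la(u_+^3-\be_i)
\qquad\text{for all real }u,
\end{equation}
where
\[
p_i:=p-3\la\E(X_i)_+^2,\qquad p:=w+\frac{3\ell}x,\qquad
q_i:=q+\tfrac32\iota\la\si_i,\qquad q:=\frac{xw}2.
\]
Since $\E\chi_i(X_i)=F=\E P_i(X_i)$, it follows that
\begin{equation}\label{eq:contact}
\chi_i(X_i)=P_i(X_i)\quad\text{almost surely (a.s.).}
\end{equation}

These relations force the summands to be bounded. Let
\[
y:=2\la^{-1/3}\le2xK^{-1/3}.
\]
As $\ell_i\le1$, we have $e_i\le y/2$, $\E(X_i)_+^2\le y^2/4$, and
$\iota\si_i\le y/2$. Suppose that $\chi_i(u)=P_i(u)$. If $u>0$, then
\[
1\ge\chi_i(u)-\chi_i(0)\ge P_i(u)-P_i(0)\ge(2u/y)^3-3(2u/y),
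\]
whence $u\le y$. If $u<0$, then \eqref{eq:EL} and the monotonicity of $\chi_i$ give
$0\le P_i'(u)=p_i+2q_iu\le p+2qu$. Thus,
\begin{equation}\label{eq:supp}
-\frac1x-\frac{3\ell}{x^2w}=-\frac p{2q}\le X_i\le y\quad\text{a.s.}
\end{equation}
By the Cauchy--Schwarz inequality, $\E(X_i)_-^2\le\sqrt{e_i\ka_i}$. Also,
$e_i^3\le\be_i$ and $e_i\E(X_i)_+^2\le\be_i$. Hence
$\si_i^2e_i\le\be_i+\sqrt{\ka_i\be_i}$, and so
\begin{equation}\label{eq:gamma}
\ga\le\be_*+\sqrt{\ka\be_*}.
\end{equation}

In any expression carrying the index $i$, let $a,b,c$ denote independent copies of
$X_i$, independent of $S_i$. Then $\E(b-a)_+^2=\si_i^2$ and, for bounded Borel
functions $g$,
\begin{equation}\label{eq:cov}
\E X_i\,g(S)=\E(b-a)_+\big[g(S_i+b)-g(S_i+a)\big].
\end{equation}
In particular, with $\ind\{\cdot\}$ denoting the indicator,
\[
G_i:=\E X_i\chi_i(X_i)=\E(b-a)_+\big(\chi_i(b)-\chi_i(a)\big)\ge0,\qquad
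G:=\sum G_i=\E S\ind\{S\ge x\}>0.
\]
By \eqref{eq:contact} and \eqref{eq:supp},
\begin{equation}\label{eq:Gi}
G_i=p_i\si_i^2+q_i(\be_i-\ka_i)+\la\E(X_i)_+^4
\le p\si_i^2+q(\be_i-\ka_i)+2y\ell_i.
\end{equation}

\medskip\noindent\emph{Step 2: the case $x\ge2+\de_0$ is impossible.}
In this case $w=\vp(x)$. Let $k(u):=-R'(u)=1-uR(u)$. By the integral formula for
$R$, the functions $R$, $k$, and $R''$ are positive and decreasing, with
$R(x)\le1/x$ and $R''(x)\le2/x^3$. Since $R''(x)=R(x)-xk(x)$, we also have
$k(x)\le R(x)/x$. The value of $R(2)$ gives
\begin{equation}\label{eq:Rnum}
3R(x)/x\le0.633,\qquad k(x)\le0.158.
\end{equation}
Put $g(u):=R(u)\ind\{u\ge x\}$ and $\tilde k(u):=k(u)\ind\{u\ge x\}$. Then
$F=\E Sg(S)+\E\tilde k(S)$. By \eqref{eq:cov} and the condition $\sum\si_i^2=1$,
\[
F=\sum\E(b-a)_+\big[g(S_i+b)-g(S_i+a)+(b-a)\tilde k(S_i+c)\big].
\]
Let $a<b$. If $S_i+a<x$, the expression in brackets is at most
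\[
R(x)\ind\{S_i+b\ge x\}+(b-a)k(x)\ind\{S_i+c\ge x\}.
\]
If $S_i+a\ge x$, it is at most
\[
(b-a)\big[\tilde k(S_i+c)-k(S_i+b)\big]\le(b-a)R''(x)(b-c)_+\ind\{S_i+c\ge x\}.
\]
Therefore,
\begin{equation}\label{eq:stein}
F\le R(x)G+k(x)\Sigma_1+R''(x)\Sigma_2,
\end{equation}
where
\[
\Sigma_1:=\sum\E(b-a)_+^2\big(\chi_i(c)-\chi_i(a)\big)_+,\qquad
\Sigma_2:=\sum\E(b-a)_+^2(b-c)_+\chi_i(c).
\]
We bound the three terms in \eqref{eq:stein} in turn, using $\ell<D$.

First, \eqref{eq:Gi} and \eqref{eq:Rnum} give
\[
R(x)G\le\bP(x)\big(1+\tfrac x2(\be_*-\ka)\big)+(0.633+2y/x)D.
\]

Second, let $N_i(a)$ be the conditional expectation of $(\chi_i(c)-\chi_i(a))_+$
given $a$. If $a_-\ge R(x)$, then $N_i(a)\le F\le\vp(x)a_-+D$. If $a_-<R(x)$, we use
\eqref{eq:contact}, which shows that a.s.
\[
\big(\chi_i(c)-\chi_i(a)\big)_+\le p(a_-+c_+)+q_ic_+^2+\la c_+^3,
\]
and hence $N_i(a)\le p(a_-+e_i)+q\E(X_i)_+^2+\frac32\ell$. In either case, a.s.,
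\[
N_i(a)\le\vp(x)\big(a_-+e_i+\tfrac x2\E(X_i)_+^2\big)+(2.133+1.5y/x)D.
\]
Now $\E(b-a)^2a_-=\ka_i+\si_i^2e_i$ and $2\E(X_i)_+^2\le e_i+\be_i$. Since
$k(x)\vp(x)\le\bP(x)/x$, we obtain
\[
k(x)\Sigma_1\le\bP(x)\Big(\frac{\ka+2\ga}x+\frac{\ga+\be_*}4\Big)+(0.338+y/x)D.
\]

Third, $(b-c)_+\le b_++c_-$ and $\E(b-a)^2b_+=\be_i+\si_i^2e_i$. Also,
$\E c_-\chi_i(c)\le e_iF$, because $c_-$ and $\chi_i(c)$ are monotone in $c$ in
opposite directions. So, $\Sigma_2\le F(\be_*+2\ga)$. As $\be_*\le y$ and
$2\ga\le y$,
\[
R''(x)\Sigma_2\le\bP(x)(\be_*+2\ga)+(y/x)D.
\]

Substituting these three bounds into \eqref{eq:stein} and noting that
$\frac x2-\frac1x\ge\frac12$, we get
\[
D\le\bP(x)\big(-\tfrac12\ka+O(x\be_*+\ga)\big)+(0.98+4y/x)D.
\]
By \eqref{eq:gamma}, the first term on the right is at most
$O(x\bP(x)\be_*)=O(\be_*/x^3)$. By \eqref{eq:basic}, $\be_*/x^3\le\ell/A\le D/K$.
Thus, $D\le\big(0.98+O(K^{-1/3})\big)D$. For large $K$, this contradicts $D>0$.

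\medskip\noindent\emph{Step 3: tilting, in the remaining case $|x-2|<\de_0$.}
Now $w\ge0.05$, $p=O(w)$, and $q=O(w)$. Take $K$ so large that $y\le0.4$. Since
$\ell\le\ep\le\de_0/32$, \eqref{eq:supp} yields $-H\le X_i\le y$ a.s. Therefore
$\ka\le H$, so that Lemma~\ref{lem:num} applies to the present $x$ and $\ka$. Also,
in view of \eqref{eq:Gi},
\begin{equation}\label{eq:small}
\si_i^2\le(H+y)e_i\le e_i\le y,\qquad\sum\si_i^4\le\ga,\qquad
G_i=O(w\si_i^2+\ell_i).
\end{equation}
We have $\si_i^2\E(X_i)_+^2\le e_i\E(X_i)_+^2\le\be_i$ and $\ka_i\le\si_i^2$. So, the
equality in \eqref{eq:Gi} gives
\begin{equation}\label{eq:Glow}
G\ge w(1-x\ka/2)-3\ell\ge0.46\,w.
\end{equation}
The errors below will be expressed in terms of
\[
\rho:=\be_*+\ga+(y+\ka)\ell.
\]

For real $z$, let
\[
M_i(z):=\E e^{zX_i}\ge1,\qquad\psi(z):=\sum\log M_i(z),\qquad
T(z):=\E e^{zS-\psi(z)}\ind\{S\ge x\}.
\]
Then $T(-\infty)=0$, $T(0)=F$, and $T\le1$. The derivative $T'(z)$ is the
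covariance of $S$ and $\ind\{S\ge x\}$ under the tilted measure, under which the
summands are still independent. Writing the covariance with each summand in terms
of two copies of it, as in \eqref{eq:cov}, we find that
\begin{equation}\label{eq:T'}
T'(z)=e^{-\psi(z)}\sum\frac1{M_i(z)}\,
\E(b-a)_+\,e^{z(S_i+a+b)}\ind\{S_i+a<x\le S_i+b\}.
\end{equation}
Let $(I,U)$ be a random pair in $\{1,\dots,n\}\times[0,H]$, independent of $\zeta$
and $\eta$, whose law is given by
\[
\E f(I,U)=\frac1G\sum\E(b-a)_+\big(\chi_i(b)-\chi_i(a)\big)f(i,a_-).
\]
In particular, $\P(I=i)=G_i/G$. On the event in \eqref{eq:T'} we have
$S_i+a+b\ge x-a_-$. Hence, for $t\ge0$,
\begin{equation}\label{eq:T'bounds}
T'(-t)\le G\,e^{-xt-\psi(-t)}\E e^{tU},\qquad\quad
T'(t)\ge G\,e^{xt-\psi(t)}\E\frac{e^{-tU}}{M_I(t)}.
\end{equation}

Let $J$ be a r.v.\ in $[0,H]$ with $\E f(J)=\sum\E X_i^2f((X_i)_-)$. Then
$\E J=\ka$. Let $V$ be the variance of $J$. We claim that
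\begin{equation}\label{eq:U}
\E U\le\ka-\theta V+O(\rho),\qquad\E U^2\le\ka^2+V+O(\rho).
\end{equation}
Indeed, $(b-a)(\chi_i(b)-\chi_i(a))$ is always nonnegative, and its conditional
expectation given $a$ is $G_i-a(F-\chi_i(a))$. So, for $j=1,2$,
\[
G\E U^j\le\sum\Big[G_i\E a_-^j+\E a_-^{j+1}\big(F-\chi_i(a)\big)\Big].
\]
By \eqref{eq:contact}, a.s.\ on the event $\{a<0\}$,
\[
F-\chi_i(a)\le pa_--qa_-^2+q\si_i^2+\tfrac32\ell_i.
\]
Since $\E a_-^{j+1}\le\E a_-^j\le e_i\le y$, it follows from \eqref{eq:small} that
\[
G\E U^j\le p\E J^j-q\E J^{j+1}+O(w\ga+y\ell)
\le w\big[\E J^j(1-xJ/2)+O(\rho)\big].
\]
Here $0\le\E J^j(1-xJ/2)\le\ka$. Dividing by $G$ and using \eqref{eq:Glow}, we get
\[
\E U^j\le\frac{\E J^j(1-xJ/2)}{1-x\ka/2}+O(\rho).
\]
For $j=1$ this ratio equals $\ka-\theta V$. For $j=2$ it is at most
$\E J^2=\ka^2+V$, since $\E J^3\ge\ka\E J^2$. This proves \eqref{eq:U}.

\medskip\noindent\emph{Step 4: an upper bound on $F/G$.}
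For $t\ge0$, put $d_i:=\si_i^2t^2/2+\ka_it^3/6\le\si_i^2(t^2+t^3)$. Since
$e^u\ge1+u+u^2/2+u^3/6$ for real $u$, we have $M_i(-t)+\be_it^3/6\ge1+d_i$. As
$M_i\ge1$, this implies
\[
\log M_i(-t)+\be_it^3/6\ge\log(1+d_i)\ge d_i-d_i^2/2.
\]
Sum over $i$ and use \eqref{eq:small}. Since $u\mapsto e^{-u}$ is decreasing and
$1$-Lipschitz on $[0,\infty)$,
\[
e^{-\psi(-t)}\le e^{-t^2/2-\ka t^3/6}+\be_*t^3+\ga(t^2+t^3)^2.
\]
Now integrate the first inequality in \eqref{eq:T'bounds} over $t>0$. Because
$x-U\ge1$, the result is
\[
\frac F{G\,R(x)}\le\E e^{\eta U-\ka\eta^3/6}+O(\rho).
\]
For $0\le U\le H$,
\[
e^{\eta U-\ka\eta^3/6}\le e^{-\ka\eta^3/6}+e^{\eta U}-1
\le1-\frac{\ka\eta^3}6+\frac{\ka^2\eta^6}{72}+\eta U
+U^2\,\frac{e^{H\eta}-1-H\eta}{H^2}.
\]
Taking expectations and using \eqref{eq:U}, we obtain
\[
\frac F{G\,R(x)}\le1+\al_-\ka+\Big(Q_-+\frac{(\al_-)^2}2\Big)\ka^2
-(n_1\theta-\nu)V+O(\rho).
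\]
By Lemma~\ref{lem:num}, the term with $V$ may be dropped, and $\al_-$ and $Q_-$ are
positive. Since $e^u\ge1+u+u^2/2$ for $u\ge0$, it follows that
\begin{equation}\label{eq:up}
\log\frac F{G\,R(x)}\le\al_-\ka+Q_-\ka^2+O(\rho).
\end{equation}

\medskip\noindent\emph{Step 5: a lower bound on $(1-F)/G$.}
Recall that $s=1+\ka$. We have
\[
1-F\ge\int_0^\infty T'(st)\,s\,dt=sR(-x)\E T'(s\zeta)\,e^{-x\zeta+\zeta^2/2}.
\]
By the second inequality in \eqref{eq:T'bounds} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\log\frac{1-F}{G\,R(-x)}\ge\log s+x\ka m_1+\frac{m_2}2-sm_1\E U-\E\psi(s\zeta)
-\E\log M_I(s\zeta).
\end{equation}
The last expectation is $O(\rho)$. Indeed, $0\le\log M_i(t)\le\si_i^2t^2e^t$ for
$t\ge0$, and $\E\si_I^2=\sum G_i\si_i^2/G=O(\ga+y\ell)$ by \eqref{eq:small} and
\eqref{eq:Glow}.

To bound $\E\psi(s\zeta)$, start with $\psi(t)\le\sum\E(e^{tX_i}-1-tX_i)$. For the
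positive values of $X_i$, use the inequality $e^{tu}-1-tu\le t^2u^2/2+t^3e^tu^3$,
valid for $t\ge0$ and $0\le u\le1$. For the negative values, use Taylor's formula
in the form
\[
\E(e^{-u\zeta}-1+u\zeta)=\frac{m_2u^2}2-\frac{m_3u^3}6
+\frac{m_4u^4}{24}\int_0^\infty e^{-ut}f_0(t)\,dt,\qquad u\ge0,
\]
where $f_0(t):=4\E(\zeta-t)_+^3/m_4$. This $f_0$ is a probability density on
$(0,\infty)$ with mean $\mu$. It is log-concave, being a convolution of log-concave
functions. Let $f_1$ be the exponential density with mean $\mu$. Since
$\log(f_0/f_1)$ is concave and the two densities have the same mean, $f_0-f_1$
either vanishes or has the sign pattern $-,+,-$. Subtracting from the convex
function $t\mapsto e^{-ut}$ the affine function that agrees with it at the two
points of sign change, we see that
\[
\int_0^\infty e^{-ut}f_0(t)\,dt\le\int_0^\infty e^{-ut}f_1(t)\,dt=\frac1{1+\mu u}.
\]
Taking $u=s(X_i)_-$, we conclude that
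\[
\E\psi(s\zeta)\le\frac{m_2s^2}2-\frac{m_3s^3\ka}6
+\frac{m_4s^4}{24}\E\frac{J^2}{1+\mu sJ}+O(\be_*).
\]
By concavity, $J/(1+\mu sJ)\le\ka/\omega+(J-\ka)/\omega^2$. Hence the last
expectation is at most $\ka^2/\omega+V/\omega^2$.

Insert these bounds and \eqref{eq:U} into \eqref{eq:jensen}. The resulting
coefficient of $V$ is $s\big(m_1\theta-m_4s^3/(24\omega^2)\big)$, which is positive
by Lemma~\ref{lem:num}. Therefore,
\begin{align}
\log\frac{1-F}{G\,R(-x)}
&\ge\log s+\ka(x-s)m_1-\frac{m_2(s^2-1)}2+\frac{m_3s^3\ka}6
-\frac{m_4s^4\ka^2}{24\omega}-O(\rho)\notag\\
&\ge\al_+\ka+Q_+\ka^2-O(\rho).\label{eq:low}
\end{align}
The last step uses $m_2=1+xm_1$ and $\log s\ge\ka-\ka^2/2+\ka^3/3-\ka^4/4$.

\medskip\noindent\emph{Step 6: conclusion.}
We have $R(x)/R(-x)=\bP(x)/(1-\bP(x))$, and the derivative of $\log\frac u{1-u}$ is
at least $4$ on $(0,1)$. Subtract \eqref{eq:low} from \eqref{eq:up}, and use
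\eqref{eq:alpha} and Lemma~\ref{lem:num}. Since $D>0$, this gives
\begin{equation}\label{eq:final}
4D\le\al(2-x)\ka-c_0\ka^2+C_1\big(\be_*+\ga+y\ell+\ka\ell\big)
\end{equation}
for an absolute constant $C_1>0$ that does not depend on $\ep$ or $K$.

Choose $\ep:=\min(\de_0/32,\,2c_0/C_1^2)$. Then
\[
C_1\ka\ell\le\frac{c_0\ka^2}2+\frac{C_1^2\ell^2}{2c_0}\le\frac{c_0\ka^2}2+\ell.
\]
For large $K$ we have $C_1y\ell\le\ell$, and also
\[
C_1(\be_*+\ga)\le\de\ka+\ell.
\]
To see the latter when $\iota=1$, note that $\ga\le\sum\si_i^3$, so that
$\be_*+\ga\le\ell/\la\le27\ell/K$. When $\iota=0$, \eqref{eq:gamma} gives
$C_1(\be_*+\ga)\le\de\ka+\big(2C_1+C_1^2/(4\de)\big)\be_*$, and
$\be_*=\ell/\la\le27\de\ell/K$.

As $1<\al<2$, inequality \eqref{eq:final} now yields
\[
4D\le2(2+\de-x)_+\,\ka-\frac{c_0\ka^2}2+3\ell\le\frac2{c_0}(2+\de-x)_+^2+3\ell.
\]
For $K\ge1/(2c_0)$, this contradicts the first inequality in \eqref{eq:basic}. None
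of the conditions imposed on $\ep$ and $K$ involves $n$ or $\de$. So,
$\mathcal J\le0$ always, and the proposition is proved.
\end{proof}

\end{document}
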